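# Clustering Coefficients in Two Rounds of Aggregation: Nearly Tight Bounds on Message Size

Claude

*Autonomous unpublished manuscript*

## Abstract

GraphSAGE can approximate clustering coefficients from random node features, but the original proof uses a dimension that grows with the graph's degrees. Standard local sketches avoid this at a dimension of order $\varepsilon^{-2}$ for error $\varepsilon$. Here we determine how many bits two rounds of aggregation need, up to a factor $O(\log^2\Delta)$ on graphs of maximum degree at most $\Delta$. We consider small root-mean-square error $\varepsilon$ at nodes whose neighbors have at most $\kappa$ times their degree, with $\Delta\ge\kappa/\varepsilon$ and unrestricted node-wise maps. For the mean aggregator the answer is $\kappa\varepsilon^{-4/3}$, and no finite-precision combination of means, sums and max-pooling does better. For a general recurrent aggregator the answer is $\kappa\varepsilon^{-1}$, and no aggregator does better. We also show that, at any depth, finite-precision mean and pooling networks need $\Omega(1/\varepsilon)$ bits on regular graphs.

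## 1 Introduction

Neighborhood aggregation lets one trained model embed the nodes of graphs it has never seen. Each node compresses its neighbors' states into a vector of fixed size, so it is natural to ask how much local structure survives the compression.

Hamilton, Ying and Leskovec [10] examined this for GraphSAGE through the clustering coefficient $c_v$, the fraction of pairs of neighbors of $v$ that are adjacent. Their Theorem 1 shows that the pooling aggregator can approximate $c_v$ arbitrarily well from distinct features, and their Corollary 2 covers random features. The counting takes two rounds of aggregation, placed between an encoding step and a readout. The encoding has dimension $\chi(G^4)=O(\Delta^4)$. This leaves open how small the messages can be, and whether the choice among mean, pooling and recurrent aggregators affects the answer.

**Present work.** We settle both questions for two rounds, up to logarithmic factors. Call $v$ *$\kappa$-balanced*, for $\kappa\ge1$, if $d_v\ge2$ and all its neighbors have degree at most $\kappa d_v$. Regular graphs correspond to $\kappa=1$. The table gives the number of bits needed for root-mean-square error $\varepsilon$ at such nodes, for small $\varepsilon$ and $\Delta\ge\kappa/\varepsilon$. *Mergeable* aggregators, defined in Section 3.1, include the mean and max-pooling at finite precision.

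| Setting | Lower bound | Upper bound |
|---|---|---|
| Two rounds, mergeable | $\Omega(\kappa\varepsilon^{-4/3})$ | $O(\kappa\varepsilon^{-4/3}\log^2\Delta)$, mean |
| Two rounds, any aggregator | $\Omega(\kappa\varepsilon^{-1})$ | $O(\kappa\varepsilon^{-1}\log^2\Delta)$, recurrent |
| Any depth, mergeable, regular graphs | $\Omega(\varepsilon^{-1})$ | $O(\varepsilon^{-4/3}\log\Delta)$, mean |

The mean aggregator thus beats the Monte Carlo rate. In two rounds and at finite precision, pooling improves on it by at most logarithmic factors, although the proof in [10] rests on pooling. A recurrent aggregator improves on both by a polynomial factor. We do not close the gap in the last row.

## 2 Related work

Our results draw on work on random node features, sketching and communication complexity.

**Expressiveness with random features.** Random features let message-passing networks simulate local algorithms [19] and make them universal on graphs of fixed size [1]. Recent work studies approximation rates [7] and limits of approximation across graph sizes [17]. Loukas [13] derives depth–width lower bounds from distributed computing. Huang et al. [11] show that recurrent aggregators can estimate triangle counts. These works do not determine the message size needed for a given accuracy in $c_v$.

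**Sketches and variance reduction.** Local triangle counts can be estimated by min-wise hashing [3] or by moments of propagated random vectors [12]. These estimators average independent trials, which gives the rate $\varepsilon^{-2}$. We know of no better degree-independent rate for local aggregation at logarithmic precision. Hutch++ [15] reaches $1/\varepsilon$ for traces, but uses a global orthogonalization. The closest idea to our estimator is the debiasing protocol of Gopalan et al. [8]. There, two interacting parties correct a sample average and estimate an expectation with communication linear in $1/\varepsilon$. In our setting a sender does not know the receiver's sample, and for mergeable aggregators this changes the exponent. We also use random sign sketches [2] and the standard encoding of a small set by its power sums [4].

**Communication lower bounds.** Fischer et al. [6] prove that detecting a triangle in one round, when nodes know their neighbors, needs $\Omega(\Delta)$-bit messages. One triangle changes $c_v$ by about $\Delta^{-2}$, so this corresponds to the rate $\varepsilon^{-1/2}$. Feldman et al. [5] separate streaming from mergeable computation with a symmetric index problem. Our hard instance for mergeable aggregators is an approximate sum of many such problems. We analyze it with a discrete analogue of the van Trees inequality [20] and the pinning technique of [16, 18]. Our bound for arbitrary depth uses a theorem of Hadar et al. [9].

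## 3 Proposed method: sample and correct

The idea is to count the edges inside a small sample of the neighborhood exactly, and to sketch only the sampling error. We first fix the model (Section 3.1) and then give the algorithm (Section 3.2).

### 3.1 Model and aggregator architectures

Graphs are simple and undirected, with adjacency matrix $A$ and maximum degree at most $\Delta$. As in the theorem of [10], aggregation is over full neighborhoods. Node $v$ starts with $h^0_v=(x_v,d_v)$, where the features $x_v$ are i.i.d. from a distribution chosen with the network. Round $k$ computes

$$
h_v^k=\Big(h_v^{k-1},\ \mathrm{AGG}_k\big(\phi_k(h_u^{k-1}):u\in N(v)\big)\Big).
$$

The output $z_v$ is a function of the last state, and the *error* at $v$ is $(\mathbb E(z_v-c_v)^2)^{1/2}$. The message maps $\phi_k$ and the readout are arbitrary. They may depend on $\varepsilon,\kappa,\Delta$, but not on the graph. An aggregator may read its inputs in a fixed or random order of the nodes, chosen independently of the edges.

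We count bits, since one real coordinate of unlimited precision can encode a whole neighborhood. Round $k$ has *budget* $B_k$ if its messages have at most $B_k$ bits. For the following two classes, the budget also bounds the aggregator's memory.

**Mergeable aggregators.** Every list of at most $\Delta$ messages has a $B_k$-bit summary. Whenever a neighborhood is split into two parts, their summaries determine the aggregate. Sums, means, maxima and minima of $w$ coordinates with $b$-bit fixed-point entries are mergeable with budget $O(w(b+\log\Delta))$. Concatenating mergeable aggregators adds their budgets.

**Recurrent aggregators.** The messages are read one at a time into a $B_k$-bit state by an arbitrary update rule. This class abstracts the LSTM aggregator of [10]; we make no claim about the LSTM cell itself.

A recurrent aggregator whose output is order-invariant on all input lists is mergeable, with the state as its summary (cf. [5]). Indeed, if lists $X,X'$ reach the same state and so do $Y,Y'$, then $XY$, $X'Y$, $YX'$, $Y'X'$ and $X'Y'$ all give the same output.

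### 3.2 Estimation algorithm

Fix $v$ and write $X=N(v)$ and $d=d_v$. We want $Q=\sum_{u,a\in X}A_{ua}=d(d-1)c_v$. Put each node in a sample $S$ independently with probability $p$. Let $\xi_u$ indicate $u\in S$, and let $\lambda_u=\xi_u/p$. Then

$$
Q=\frac1{p^2}\underbrace{\sum_{u,a\in X\cap S}A_{ua}}_{Q_S}\;+\;\underbrace{\sum_{u,a\in X}A_{ua}(1-\lambda_u)(1+\lambda_a)}_{R}, \tag{1}
$$

because the terms linear in $\lambda$ cancel by the symmetry of $A$. The factors $1-\lambda_u$ are independent and centered, which makes $R$ much cheaper to sketch than $Q$.

> **Algorithm 1: sample and correct, at rate $p$.**
>
> *Features of $u$:* the bit $\xi_u$, independent uniform vectors $g_u,g'_u\in\{\pm1\}^w$, and a random label $\ell_u$.
>
> 1. In round 1, compute $s_v=\sum_{a\in N(v)}g_a$ and $s'_v=\sum_{a\in N(v)}\xi_ag'_a$.
> 2. In round 2, compute $t_v=\sum_{u\in N(v)}(1-\lambda_u)s_u$ and $t'_v=\sum_{u\in N(v)}(1-\lambda_u)s'_u$.
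> 3. In the same two rounds, compute $Q_S$ from the labels (Lemma 2).
> 4. Set $\widehat R=\big(\langle s_v,t_v\rangle+p^{-1}\langle s'_v,t'_v\rangle\big)/w$.
> 5. Output $(Q_S/p^2+\widehat R)/(d(d-1))$, clipped to $[0,1]$.

A node obtains these sums from means by multiplying by its degree.

Suppose the sample holds about $L$ neighbors of $v$. The sketch then contributes squared error $O(\kappa/(Lw))$. Step 3 takes $O(\kappa L^2)$ coordinates with the mean aggregator and $O(\kappa L)$ with a recurrent one. Balancing these costs against $w$ gives the exponents $4/3$ and $1$.

## 4 Theoretical analysis

We first state the guarantee for Algorithm 1. All implied constants are absolute.

**Theorem 1.** *Let $\kappa\ge1$, $0<\varepsilon\le1/2$ and $\Delta\ge2$. There are two-round networks with error at most $\varepsilon$ at every $\kappa$-balanced node of every graph of maximum degree at most $\Delta$, using either*

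*(a) the mean aggregator with $O(\kappa\varepsilon^{-4/3}\log\Delta)$ coordinates, or*

*(b) a recurrent aggregator with $O(\kappa\varepsilon^{-1}\log\Delta)$ coordinates, in any reading order.*

*Coordinates of messages and recurrent states are integers of $O(\log(\kappa\Delta/\varepsilon))$ bits. For regular graphs, the factor $\log\Delta$ in the number of coordinates can be dropped.*

The node-wise maps in Theorem 1 are computable in time polynomial in $\kappa/\varepsilon$ and $\log\Delta$. They have finite domains, so multilayer perceptrons represent them exactly. We do not count the hidden units of these perceptrons.

The next two theorems show that both exponents are optimal. From here on, $\varepsilon$ is below a sufficiently small absolute constant.

**Theorem 2.** *Suppose a two-round network has error at most $\varepsilon$ at all $\kappa$-balanced nodes of graphs of maximum degree at most $\kappa\varepsilon^{-2/3}$. If its second aggregator is mergeable, then $B_2=\Omega(\kappa\varepsilon^{-4/3})$.*

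**Theorem 3.** *Suppose a two-round network, with any aggregators, has error at most $\varepsilon$ at all $\kappa$-balanced nodes of graphs of maximum degree at most $\kappa/\varepsilon$. Then its second-round messages need $\Omega(\kappa/\varepsilon)$ bits.*

Neither theorem restricts the first round. For $\kappa=1$, both proofs use only regular graphs.

These results also give the cost of very high accuracy. Taking $\kappa=1$ and $\varepsilon=\Delta^{-3/2}$ in Theorem 2 shows that two mergeable rounds need $\Omega(\Delta^2)$ bits. Conversely, the power sums of Lemma 2 with $p=1$ return $c_v$ exactly from $\Delta^2$ coordinates, whenever the labels within distance two of $v$ are distinct. So the $O(\Delta^4)$ dimension of [10] can be lowered to $\Delta^2$. With two mergeable rounds and $O(\log\Delta)$-bit coordinates, it cannot be lowered by more than a further factor $O(\log\Delta)$.

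The difficulty in both lower bounds is that every edge is known to both of its endpoints. Their messages are therefore correlated, and together they might reveal a sum of edge indicators while revealing little about any one edge. We rule this out by tracking how the distribution of the messages changes when one edge, or two edges, are switched.

Our last result limits what additional rounds can achieve.

**Theorem 4.** *Suppose a network with any number of rounds, all mergeable, has error at most $\varepsilon$ at every node of every regular graph of degree between $2$ and $1/\varepsilon$. Then $\sum_kB_k=\Omega(1/\varepsilon)$.*

Full proofs are in the Appendices.

## 5 Conclusion

Up to logarithmic factors, two rounds of aggregation estimate clustering coefficients at $\kappa$-balanced nodes with $\kappa\varepsilon^{-4/3}$ bits if the aggregator is mergeable, and with $\kappa\varepsilon^{-1}$ bits in general. Neither rate can be improved. The main remaining question is whether deeper mergeable networks can beat the exponent $4/3$ on regular graphs. Our results concern representation, and we have not studied whether training finds these estimators.

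# Appendices

## A Proof of Theorem 1

We use two lemmas:

- Lemma 1 bounds the error of the sketch $\widehat R$.
- Lemma 2 computes $Q_S$ with each type of aggregator.

Round $\kappa$ up to an integer and fix an integer $L\ge\varepsilon^{-2/3}$. Let $v$ be $\kappa$-balanced with degree $d$. If $d<L$, put $p=1$. Otherwise let $p$ be the smallest number in $\{1,\frac12,\frac14,\dots\}$ with $pd\ge L$. Then $pd<2L$, and either $p=1$ or $pd\ge L$.

**Lemma 1.** $\mathbb E(\widehat R-R)^2\le8\kappa d^4/(Lw)$.

*Proof.* If $p=1$, then $\widehat R=R=0$, so assume $pd\ge L$. For each node $a$, put

$$k_a=|X\cap N(a)|,\qquad y_a=\sum_{u\in X\cap N(a)}(1-\lambda_u).$$

Then $\sum_ak_a=\sum_{u\in X}d_u\le\kappa d^2$ and $\mathbb Ey_a^2\le k_a/p$. Also, $y_a$ is independent of $\xi_a$. With entrywise products,

$$R=\langle 1_X,y\rangle+p^{-1}\langle\xi1_X,\xi y\rangle,\qquad t_v=\sum_ay_ag_a,\qquad t'_v=\sum_a\xi_ay_ag'_a .$$

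For fixed vectors $x,y$, expanding the square shows that $w^{-1}\langle\sum_a x_ag_a,\sum_a y_ag_a\rangle$ has mean $\langle x,y\rangle$ and variance at most $2\|x\|^2\|y\|^2/w$. The two sketches are independent given $S$. Hence

$$
\mathbb E(\widehat R-R)^2\le\frac2w\Big(d\sum_a\mathbb Ey_a^2+p^{-2}\sum_a\sum_{b\in X}\mathbb E[\xi_b\xi_ay_a^2]\Big).
$$

In the inner sum, the term $b=a$, if present, is at most $k_a$. A term with $b\ne a$ equals $p^2\,\mathbb E[y_a^2\mid\xi_b=1]\le pk_a+A_{ab}$. So the inner sum is at most $(pd+2)k_a\le3pd\,k_a$. The whole expression is therefore at most $8\kappa d^3/(pw)\le8\kappa d^4/(Lw)$. ∎

**Lemma 2.** *With probability at least $1-\varepsilon^2/4$, node $v$ can compute $Q_S$ in two rounds. This takes $O(\kappa L^2)$ coordinates with the mean aggregator, or $O(\kappa L)$ with a recurrent aggregator. Each message coordinate has $O(\log(\kappa L/\varepsilon))$ bits.*

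*Proof.* A binomial variable with mean at most $\mu$ exceeds $6\mu$ with probability at most $2^{-6\mu}$. Hence

$$|X\cap S|\le12L\quad\text{and}\quad|N(u)\cap S|\le12\kappa L\ \text{ for all }u\in X\cap S,$$

except with probability $(1+pd)2^{-12L}\le3L\,2^{-12L}\le L^{-3}/8\le\varepsilon^2/8$.

Put $n_0=144\kappa L^2$. On this event, the displayed sets contain at most $2n_0$ nodes in total. Choose a prime $P=O(n_0^2/\varepsilon^2)$ with $P-1\ge16n_0^2/\varepsilon^2$, and draw the labels uniformly from $\mathbb F_P\setminus\{0\}$. The labels of these nodes are distinct except with probability $\varepsilon^2/8$. Assume that both events hold.

For $n<P$, the first $n$ power sums determine any multiset of at most $n$ nonzero elements of $\mathbb F_P$. To see this, pad the multiset with zeros to size $n$. Newton's identities then give the monic polynomial with these roots.

*Mean aggregator.* In round 1, node $a$ sends $\xi_a(\ell_a^j\bmod P)_{j=1}^{n_0}$. In round 2, node $u$ sends $\xi_u$ times the sum it received, reduced modulo $P$. From round 1, $v$ recovers the labels of $X\cap S$. From round 2, it recovers the multiset containing $\ell_a$ once for each pair $(u,a)$ with $u\in X\cap S$ and $a\in N(u)\cap S$. The number of members of this multiset that are labels of $X\cap S$ is $Q_S$.

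*Recurrent aggregator.* Round 1 uses only $12\kappa L$ power sums, from which each $u\in X\cap S$ recovers the labels of $N(u)\cap S$. In round 2, $u$ sends this list together with $\xi_u$ and $\ell_u$. The aggregator keeps a counter and up to $12L$ labels. On reading a sampled node $u$, it adds to the counter twice the number of stored labels that appear in $u$'s list, and then stores $\ell_u$. Each edge inside $X\cap S$ is counted when its later endpoint is read. So the counter ends at $Q_S$ in every order. ∎

*Proof of Theorem 1.* Take $w=\lceil64\kappa/(L\varepsilon^2)\rceil$. By (1), Lemma 1 and $d(d-1)\ge d^2/2$, the estimate that uses the true $Q_S$ has mean squared error at most $32\kappa/(Lw)\le\varepsilon^2/2$. Clipping does not increase this, and a failure in Lemma 2 adds at most $\varepsilon^2/4$.

For (a), take $L=\lceil\varepsilon^{-2/3}\rceil$, so that $w+\kappa L^2=O(\kappa\varepsilon^{-4/3})$. For (b), take $L=\lceil1/\varepsilon\rceil$, so that $w+\kappa L=O(\kappa/\varepsilon)$.

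Run the algorithm in parallel for all $p=2^{-j}\ge1/\Delta$, and let each node output the estimate for its own rate. In a regular graph all nodes have the same rate, so one copy suffices. Since $1/p$ is an integer of size at most $\Delta$, all messages and partial sums are integers bounded by a polynomial in $\kappa\Delta/\varepsilon$. ∎

## B Tools for the two-round lower bounds

Theorems 2 and 3 share three lemmas:

- Lemma 3 bounds from below the error of any estimate of a sum of signs.
- Lemma 4 controls the terms of that bound by mutual information, measured in bits.
- Lemma 5 encodes a sum of signs as a clustering coefficient.

Let $\sigma$ be uniform on $\{\pm1\}^E$, and let $O$ be an observation with finitely many values and conditional law $\Pr(o\mid\sigma)$. Write $\sigma^e$ for $\sigma$ with coordinate $e$ flipped, and $\sigma_{-e}$ for the remaining coordinates. Define $\sigma^{ef}$ and $\sigma_{-ef}$ likewise. The *affinity* of $O$ is

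$$\Lambda(\sigma,\sigma')=\sum_o\sqrt{\Pr(o\mid\sigma)\Pr(o\mid\sigma')}\in[0,1].$$

If $O$ consists of parts that are independent given $\sigma$, then $\Lambda$ is the product of their affinities.

**Lemma 3.** *Let $F\subseteq E$ and $T=\sum_{e\in F}\sigma_e$. For each $e\in E$, let $\theta_e(\sigma)$ be a real weight that does not depend on $\sigma_e$. Put*

$$\alpha=\sum_{e\in F}\mathbb E[\theta_e\Lambda(\sigma,\sigma^e)],\qquad\beta=\sum_{e,f\in E}\mathbb E[\sigma_e\sigma_f\theta_e\theta_f\Lambda(\sigma^e,\sigma^f)].$$

*Then $\beta\ge0$, and every estimate $\widehat T(O)$ satisfies $\alpha^2\le\beta\;\mathbb E(T-\widehat T)^2$.*

*Proof.* Use the inner product $\mathbb E_\sigma\sum_o$ on functions of $(\sigma,o)$, and define

$$\Psi=(T-\widehat T(o))\sqrt{\Pr(o\mid\sigma)},\qquad\Phi=\sum_{e\in E}\sigma_e\theta_e\sqrt{\Pr(o\mid\sigma^e)}.$$

Then $\|\Psi\|^2=\mathbb E(T-\widehat T)^2$ and $\|\Phi\|^2=\beta$. In the $e$-th term of $\langle\Psi,\Phi\rangle$, the factor $\theta_e\sqrt{\Pr(o\mid\sigma)\Pr(o\mid\sigma^e)}$ does not depend on $\sigma_e$. The average of $\sigma_e(T-\widehat T(o))$ over $\sigma_e$ is $1$ if $e\in F$ and $0$ otherwise. So $\langle\Psi,\Phi\rangle=\alpha$, and Cauchy–Schwarz gives the claim. ∎

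We apply Lemma 3 conditionally on auxiliary random choices, given which $\sigma$ is uniform. A second application of Cauchy–Schwarz, over those choices, gives

$$(\mathbb E\alpha)^2\le\mathbb E\beta\cdot\mathbb E(T-\widehat T)^2. \tag{2}$$

**Lemma 4.** *For $e\ne f$, let $\delta_{ef}=\Lambda(\sigma^e,\sigma^f)-\Lambda(\sigma,\sigma^{ef})$. Then*

1. $\mathbb E[1-\Lambda(\sigma,\sigma^e)]\le I(\sigma_e;O\mid\sigma_{-e})$;
2. $\mathbb E[\sigma_e\sigma_f\Lambda(\sigma^e,\sigma^f)]\le\frac12\mathbb E|\delta_{ef}|$;
3. $\mathbb E|\delta_{ef}|\le4\sqrt{I(\sigma_e;\sigma_f\mid O,\sigma_{-ef})}$.

*Proof.* For part 1, fix $\sigma_{-e}$ and let $\pi_o$ be the posterior probability that $\sigma_e=1$. By Bayes' rule, $\Lambda(\sigma,\sigma^e)=\mathbb E_o\,2\sqrt{\pi_o(1-\pi_o)}$. The binary entropy of $\pi$ is at most $2\sqrt{\pi(1-\pi)}$ [14]. So $\mathbb E\Lambda(\sigma,\sigma^e)\ge H(\sigma_e\mid O,\sigma_{-e})$, which is the claim.

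For part 2, the substitution $\sigma\mapsto\sigma^e$ shows that the left side equals $-\mathbb E[\sigma_e\sigma_f\Lambda(\sigma,\sigma^{ef})]$. It therefore equals $\frac12\mathbb E[\sigma_e\sigma_f\delta_{ef}]$.

For part 3, fix $\sigma_{-ef}$. Let $\pi_o$ now be the $2\times2$ posterior table of $(\sigma_e,\sigma_f)$, and let $\pi'_o$ be the product of its marginals. With entrywise square roots, Bayes' rule gives

$$|\delta_{ef}|\le4\,\mathbb E_o|\det\sqrt{\pi_o}|.$$

The matrix $\sqrt{\pi_o}$ has Frobenius norm one, so the absolute value of its determinant is at most its smaller singular value. Since $\sqrt{\pi'_o}$ has rank one, that singular value is at most

$$\|\sqrt{\pi_o}-\sqrt{\pi'_o}\|_F\le\sqrt{\mathrm{KL}(\pi_o\,\|\,\pi'_o)}.$$

Averaging over $o$ and $\sigma_{-ef}$ with Jensen's inequality finishes the proof. ∎

**The hard graphs.** Fix $d$ and put $q=\lfloor\kappa d\rfloor-1$. Take a $q$-regular bipartite graph $\Gamma$, signs $\sigma$ on its edges, and a set $U$ of $d$ of its nodes. Build $G(\sigma,U)$ in three steps.

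1. Replace each node $a$ of $\Gamma$ by two nodes $a^+,a^-$. For each edge $ab$, join $a^s$ to $b^t$ when $st=\sigma_{ab}$.
2. Add a node $v$ adjacent to $a^+$ for all $a\in U$.
3. Take a second copy of the resulting graph. Join each $a^s$ that is not adjacent to $v$ to its own copy.

Node $v$ and its copy have degree $d$, and all other nodes have degree $\lfloor\kappa d\rfloor$. So $v$ is $\kappa$-balanced, and the graph is regular if $\kappa=1$.

**Lemma 5.** *Let $F$ be the set of edges of $\Gamma$ inside $U$, and let $T=\sum_{e\in F}\sigma_e$. Then*

$$c_v=\frac{|F|+T}{d(d-1)}.$$

*Fix all features and reading orders. Then $h^1_v$ depends only on $U$. For $a\in U$, the second-round message of $a^+$ is a function $\mu_a$ of the signs of the edges at $a$, and this function does not depend on $U$.*

*Proof.* The edges among the neighbors of $v$ correspond to the positive edges of $F$, and there are $(|F|+T)/2$ of them. The node set and all degrees are the same for every $(\sigma,U)$, so the first-round messages are fixed. Finally, the neighbors of $a^+$ are $v$ and the nodes $b^{\sigma_{ab}}$ for edges $ab$ of $\Gamma$. ∎

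In the next two proofs we fix the features and orders, draw $\sigma$ uniformly, and draw $U$ independently from a fixed distribution. We bound the error of $\widehat T=d(d-1)z_v-|F|$ from below. The bound holds for all features and orders, so after averaging over them it holds for some single graph $G(\sigma,U)$.

## C Proof of Theorem 2

Let $m=\lfloor(29\varepsilon)^{-2/3}\rfloor$, which we may assume is large, and let $d=2m$. Then $q\ge\kappa m$, and all degrees are at most $\kappa\varepsilon^{-2/3}$. Write $B=B_2$ and suppose that $B\le mq/128$. We show that the error exceeds $\varepsilon$.

**The instance.** Let $\Gamma$ consist of $m$ copies of $K_{q,q}$. The set $U$ contains a uniform left node $l_i$ and a uniform right node $r_i$ from each copy $i$. Let $\tau_i$ be the sign of the edge $l_ir_i$, so that $T=\sum_i\tau_i$.

Let $Y$ be the $m\times q$ matrix whose $i$-th row lists the signs at $l_i$. Define $Y'$ in the same way from the nodes $r_i$. Given $l$ and $r$, these matrices share only the entries $Y_{i,r_i}=Y'_{i,l_i}=\tau_i$.

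Split $N(v)$ into its left and right nodes. By Lemma 5, the two second-round summaries are $B$-bit functions $M=M(l,Y)$ and $M'=M'(r,Y')$. The estimate $\widehat T$ is a function of $(l,r,M,M')$.

**Pinning.** We reveal extra entries of $Y$ to weaken the dependence that $M$ creates between signs. For a set $D$ of positions, let $J(D)=I(M;Y_D\mid l)\in[0,B]$. The entries of $Y$ are independent given $l$. So the first and second differences of $J$ are

$$J_e(D)=I(Y_e;M\mid l,Y_{D\setminus e})\ge0,\qquad J_{ef}(D)=I(Y_e;Y_f\mid l,M,Y_{D\setminus\{e,f\}})\ge0 .$$

Let $D_p$ contain each position independently with probability $p$, and put $\varphi(p)=\mathbb EJ(D_p)$. Differentiating gives

$$\varphi'(p)=\sum_e\mathbb EJ_e(D_p),\qquad\varphi''(p)=\sum_{e\ne f}\mathbb EJ_{ef}(D_p).$$

Thus $\varphi$ is nondecreasing and convex with values in $[0,B]$, so $\varphi'(1/2)\le2B$. It follows that some $p\in[1/4,1/2]$ has $\varphi'(p)\le2B$ and $\varphi''(p)\le8B$.

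Let $D$ be $D_p$ conditioned on having at least $q/8$ positions in every row. By the Chernoff bound, this event has probability at least $1-me^{-q/32}\ge1/2$. Generate $r_i$ by choosing a position $e_i=(i,r_i)$ uniformly from row $i$ of $D$. By symmetry within rows, $r$ is uniform, as required.

The conditioning at most doubles a nonnegative expectation. Given $D$, the rows choose independently, and each position is chosen with probability at most $8/q$. Therefore

$$
\mathbb E\sum_iJ_{e_i}(D)\le\frac{32B}{q}\le\frac m4,\qquad
\mathbb E\sum_{i\ne j}J_{e_ie_j}(D)\le\frac{1024B}{q^2}\le8. \tag{3}
$$

Independently, generate $(D',l)$ in the same way from the set function $I(M';Y'_{D'}\mid r)$. The analogue of (3) holds for it.

**Applying Lemma 3.** Condition on $(D,r,D',l)$. Let $O_1$ consist of $M$ and the entries of $Y$ in $D\setminus\{e_1,\dots,e_m\}$. Define $O_2$ likewise from $M'$, $Y'$ and $D'$. The vector $\tau$ is uniform, and $O_1,O_2$ are independent given $\tau$. So the affinity of $(O_1,O_2)$ is $\Lambda=\Lambda_1\Lambda_2$. We apply Lemma 3 to $\tau$ with all weights equal to one.

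After averaging over $l$, which is independent of $(D,r)$, the two informations in Lemma 4 for $O_1$ are $J_{e_i}(D)$ and $J_{e_ie_j}(D)$. The same holds for $O_2$ with the sides exchanged.

Since $\Lambda\ge1-(1-\Lambda_1)-(1-\Lambda_2)$, part 1 of Lemma 4 and (3) give $\mathbb E\alpha\ge m/2$.

Let $\delta^{(1)}_{ij}$ and $\delta^{(2)}_{ij}$ be the differences of Lemma 4 for $O_1$ and $O_2$. Affinities lie in $[0,1]$, so $|\delta_{ij}|\le|\delta^{(1)}_{ij}|+|\delta^{(2)}_{ij}|$. Part 3, Cauchy–Schwarz and (3) give

$$\sum_{i\ne j}\mathbb E|\delta_{ij}^{(k)}|\le4m\sqrt8\le12m\qquad(k=1,2).$$

By part 2, the off-diagonal terms of $\mathbb E\beta$ sum to at most $12m$. The diagonal terms sum to $m$, so $\mathbb E\beta\le13m$.

By (2), $\mathbb E(T-\widehat T)^2\ge m/52$. On some graph the error at $v$ is therefore at least

$$\frac{\sqrt{m/52}}{4m^2}>\frac{m^{-3/2}}{29}\ge\varepsilon .$$

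This contradiction shows that $B>mq/128\ge\kappa m^2/128=\Omega(\kappa\varepsilon^{-4/3})$. ∎

## D Proof of Theorem 3

Let $m=\lfloor1/(200\varepsilon)\rfloor\ge2$ and $d=5m$. Then $q\ge4\kappa m$, and all degrees are at most $\kappa/\varepsilon$. Suppose the second-round messages have $B\le q/8$ bits. We let $v$ see every message it is sent, which covers all aggregators.

**The instance.** Let $\Gamma$ consist of one main copy of $K_{q,q}$ and $3m$ further copies. Each further copy contributes one fixed node to $U$. These copies do not affect $T$, and we condition on their signs.

On each side of the main copy, independently choose $m$ disjoint pairs of nodes uniformly at random. Call these nodes *active*. Put one uniformly chosen member of each pair into $U$. Then $|U|=5m$ and $|F|=m^2$.

Condition on the pairs and on $U$. Let $E$ be the set of edges between active nodes, and let $\sigma$ now denote their signs. For an active node $a$, regard $\mu_a$ as an observation of $\sigma$, randomized by the signs between $a$ and inactive nodes. Let $\Lambda_a$ be its affinity. By Lemma 5, this is defined whether or not $a\in U$.

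Different active nodes use disjoint sets of these extra signs. So the messages received by $v$ have affinity $\Lambda=\prod_a\Lambda_a$, where the product is over the active nodes in $U$.

**The weights.** For $e=ab\in E$, put $\theta_e=t_{a,e}\,t_{b,e}$, where

$$t_{a,e}=\begin{cases}1&\text{if }a\in U,\\-\Lambda_a(\sigma,\sigma^e)&\text{if }a\notin U.\end{cases}$$

Then $\theta_e$ does not depend on $\sigma_e$ and $|\theta_e|\le1$. Moreover, $\theta_e=1$ for $e\in F$.

**Bounding $\beta$.** The pairs divide $E$ into $m^2$ blocks of four edges. Suppose $e$ and $f$ lie in different blocks. Then $e$ has an endpoint $b$ whose pair contains no endpoint of $f$.

Fix everything except the choice of which member of this pair is in $U$. The other member of the pair meets neither $e$ nor $f$, so its affinity at $(\sigma^e,\sigma^f)$ is one. Hence the choice affects $\sigma_e\sigma_f\theta_e\theta_f\Lambda(\sigma^e,\sigma^f)$ through a single factor:

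- if $b\in U$, the factor is $\Lambda_b(\sigma^e,\sigma^f)=\Lambda_b(\sigma,\sigma^e)$;
- if $b\notin U$, the factor is $t_{b,e}=-\Lambda_b(\sigma,\sigma^e)$.

The two cases are equally likely, so the term averages to zero. Only terms within a block remain, and $\mathbb E\beta\le16m^2$.

**Bounding $\alpha$.** Fix a node $a$ of the main copy, and list the opposite side in uniformly random order $b_1,\dots,b_q$. Define

$$\gamma_j=\mathbb E\,I(\sigma_{ab_j};\mu_a\mid\sigma_{ab_1},\dots,\sigma_{ab_{j-1}}),$$

where the expectation is over the order. The signs are independent, so conditioning on more of them cannot decrease this information. Together with the symmetry of the order, this shows that $\gamma_j$ is nondecreasing. By the chain rule, $\sum_j\gamma_j\le B$. Hence

$$\gamma_{2m}\le\frac B{q-2m+1}\le\frac{2B}q\le\frac14.$$

Let $e=ab$ be a uniform edge of $F$. Given $a$, the active nodes on the other side form a uniform set of size $2m$, and $b$ is uniform in it. Part 1 of Lemma 4 gives $\mathbb E[1-\Lambda_a(\sigma,\sigma^e)]\le1/4$. The same bound holds for $b$, and all other factors of $\Lambda(\sigma,\sigma^e)$ equal one. So $\mathbb E\alpha\ge m^2/2$.

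By (2), $\mathbb E(T-\widehat T)^2\ge m^2/64$. On some graph the error at $v$ therefore exceeds $(m/8)/(25m^2)=1/(200m)\ge\varepsilon$. This contradiction shows that $B>q/8\ge\kappa m/2=\Omega(\kappa/\varepsilon)$. ∎

## E Proof of Theorem 4

We use the following result of Hadar et al. [9]. Let Alice and Bob hold vectors $Y,Y'$ whose coordinate pairs are i.i.d. pairs of standard Gaussians with correlation $\rho$. Let $P_\rho$ be the law of the transcript $\Pi$ of an interactive protocol with at most $k$ bits. Then $\mathrm{KL}(P_\rho\|P_0)\le\rho^2k$, with the divergence in nats.

Put $W=\langle Y,Y'\rangle$. The derivative of $P_\rho(\pi)$ at $\rho=0$ is $\mathbb E[W1_{\Pi=\pi}]$. Expanding the divergence to second order in $\rho$ shows that, for independent $Y$ and $Y'$,

$$\mathbb E\big[\mathbb E[W\mid\Pi]^2\big]\le2k. \tag{4}$$

By conditioning, (4) also holds when $\Pi$ includes public randomness.

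**The instance.** Let $m$ be the largest power of two with $m\le1/(40\varepsilon)$, and let $H$ be an $m\times m$ Hadamard matrix. Take three groups of nodes $a^\pm$, $b^\pm$ and $v^\pm$, with $a,b,v\in[m]$. Given sign matrices $M$ and $X$, join

- $a^s$ to $b^t$ if $st=M_{ab}$;
- $a^s$ to $v^t$ if $st=X_{av}$;
- $b^s$ to $v^t$ if $st=H_{bv}$.

The resulting graph $G(M,X)$ is $2m$-regular, and

$$c_{v^+}=\frac{m^2+T_v}{2m(2m-1)},\qquad T_v=\sum_{a,b}X_{av}M_{ab}H_{bv}.$$

**The simulation.** Suppose Alice knows $M$, Bob knows $X$, and the features are public. Alice maintains the states of the first two groups, and Bob those of the third.

In each round, Alice sends her $4m$ messages. For each of her nodes, Bob sends the summary of the messages from its neighbors in his group. Both can then update their states. With $B=\sum_kB_k$, this simulates the network in $8mB$ bits.

**The protocol.** Let $Y,Y'$ be independent $m\times m$ standard Gaussian matrices. Alice sets $M=\operatorname{sign}(YH^\top/\sqrt m)$ and Bob sets $X=\operatorname{sign}(Y')$. Define

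$$Z=m^{-3/2}\sum_vT_v=m^{-1}\langle X,MH/\sqrt m\rangle .$$

The matrix $H/\sqrt m$ is orthogonal, and a standard Gaussian has mean absolute value $\sqrt{2/\pi}$. Hence

$$\mathbb EZ^2=1,\qquad\mathbb EW^2=m^2,\qquad\mathbb E[ZW]=2m/\pi .$$

The players draw public uniform signs $\eta_v$ and simulate the network on $G(M,\widetilde X)$, where $\widetilde X_{av}=\eta_vX_{av}$. From the outputs, clipped to $[0,1]$, Bob obtains estimates $\eta_vT_v+e_v$ with $\mathbb Ee_v^2\le16m^4\varepsilon^2$. He multiplies the $v$-th estimate by $\eta_v m^{-3/2}$ and sums, obtaining

$$Z+m^{-3/2}\sum_v\eta_ve_v.$$

The errors $e_v$ are determined by $M$, $\widetilde X$ and the network's randomness, and these are jointly independent of $\eta$. So the second term has mean square at most $16m^2\varepsilon^2\le1/100$.

Bob rounds his value to a multiple of $1/10$ and announces the result $\widehat Z$, using $O(\log m)$ bits. Then $\mathbb E(\widehat Z-Z)^2\le0.2^2$, so

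$$\mathbb E[\widehat ZW]\ge(2/\pi-0.2)m\ge0.4m,\qquad\mathbb E\widehat Z^2\le1.2^2.$$

Since $\widehat Z$ is a function of $\Pi$, Cauchy–Schwarz gives $\mathbb E[\mathbb E[W\mid\Pi]^2]\ge m^2/9$. By (4), $16mB+O(\log m)\ge m^2/9$. Therefore $B=\Omega(m)=\Omega(1/\varepsilon)$. ∎
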